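# In Dimension at Least Four, Ellipsoids Are the Only Convex Bodies with Semidefinite Representable Lifted Hulls under All Linear Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact semidefinite reformulations of some trust-region problems are obtained by cutting the feasible region with a hyperplane and convexifying the pieces. We determine the convex regions in which such cuts can be made freely. For a convex body in $\mathbb R^n$ with $n\ge3$, every intersection with a halfspace has a semidefinite representable lifted convex hull if and only if the body is an ellipsoid or a three-dimensional polytope. This follows from two necessary conditions on a single convex body in $\mathbb R^n$, $n\ge 3$, whose lifted convex hull is semidefinite representable. Every proper face of dimension at least three is an ellipsoid. Where the body is locally defined by two real analytic constraints that cross transversally, they cross along a quadric inside a hyperplane. The constraints are not assumed to be quadratic.

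**Keywords:** Convex hull, Semidefinite programming, Nonconvex quadratic programming, Trust-region subproblem, Spectrahedral shadow

## 1 Introduction

The trust-region subproblem (TRS) asks for the minimum of a possibly nonconvex quadratic function over a ball. It has a semidefinite programming (SDP) reformulation whose constraints do not depend on the objective. Sturm and Zhang [18] showed that this remains true after an arbitrary linear constraint is added, and their result was extended to several non-intersecting linear constraints in [6, 7]. Polytopes of dimension at most three also have such reformulations [2]. All these results concern the problem

$$\begin{aligned}\min\quad&\mathbf x^TH\mathbf x+2\mathbf g^T\mathbf x\\ s.t.\quad&\mathbf x\in\mathcal F,\end{aligned}\tag{1}$$

and amount to semidefinite representations of the lifted convex hull

$$\mathcal C(\mathcal F):=\operatorname{conv}\{(\mathbf x,\mathbf x\mathbf x^T)\mid\mathbf x\in\mathcal F\}.$$

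Kelly, Ouyang and Yang [13] treated two further variants of the TRS by partitioning. In each variant, the boundaries of the two constraints meet along a sphere lying in a hyperplane. That hyperplane splits $\mathcal F$ into two pieces with known lifted convex hulls, and a disjunction combines them. Burer [5] later gave non-disjunctive formulations of both variants. Linear cuts are also the basis of branching methods such as [1], and representations for some nonconvex planar regions appear in [19, 20].

These results raise two questions. The ball may be cut anywhere without losing its exact reformulation; which other convex regions have this property? And is the flat spherical crossing used in [13] merely convenient, or must constraints cross in this way for a reformulation to exist?

Answering them requires ruling out semidefinite representations of every size. Scheiderer [17] gave the first convex semialgebraic sets without such representations. Bodirsky, Kummer and Thom [4] added the copositive cones of order at least five, and Nishijima [14] extended their result to symmetric cones of rank at least five. We build on the sum-of-squares methods of [4, 17]. The difference is that we start from an arbitrary convex body and recover its geometry from the existence of a representation.

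Our contribution is as follows. Let $\mathcal F\subseteq\mathbb R^n$ be a convex body with $n\ge3$, and suppose that $\mathcal C(\mathcal F)$ is semidefinite representable.

- Wherever $\mathcal F$ is locally defined by two active real analytic constraints with independent gradients, their common zero set lies in a quadric inside a hyperplane (Theorem 9).
- Every proper face of $\mathcal F$ of dimension at least three is an ellipsoid. Every normal cone of dimension at least four is linearly isomorphic to a second-order cone (Theorem 13). No regularity of the boundary is needed.

From these conditions we obtain a converse of the Sturm–Zhang theorem. For $n\ge3$, the only convex bodies that keep a representation under all linear cuts are ellipsoids and three-dimensional polytopes (Theorem 14). We also show that for $n\ge4$, every finite partition of a convex body into convex bodies with representable lifted hulls is made by non-crossing ellipsoidal cuts, as in [13] (Theorem 16). These results concern formulations that are exact for all objectives at once, and make no claim about the complexity of (1).

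Section 2 collects the tools. Section 3 proves the two necessary conditions, Section 4 applies them to cuts and partitions, and Section 5 concludes.

**Notation.** A set is semidefinite representable if it is an affine image of the solution set of a linear matrix inequality. A convex body is a compact convex set with nonempty interior, and ellipsoids are solid. A quadric is the zero set of a nonzero polynomial of degree at most two, and a conic is a quadric in a plane. We write $A\bullet B=\operatorname{tr}(AB)$. We use basic semialgebraic geometry [3], Bézout's theorem, and the following form of Bertini's theorem [12]: a general linear section of positive dimension of an irreducible complex variety is irreducible and has the same degree.

## 2 The lifted convex hull

For $S\subseteq\mathbb R^n$, let $\mathcal N(S)$ be the cone of polynomials of degree at most two that are nonnegative on $S$. We call $S$ *representable* if $\mathcal N(S)$ is semidefinite representable. Duality preserves semidefinite representability [10], so a compact set $S$ is representable if and only if $\mathcal C(S)$ is semidefinite representable. Three elementary facts will be used throughout.

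- Representability depends only on the closure of $S$. It is preserved by invertible projective maps defined on $S$, since they act linearly on homogenized quadratics.
- If $S$ is compact and representable, so is its intersection with an affine subspace $\{\ell_1=\dots=\ell_k=0\}$. The lifted convex hull of the intersection is the slice of $\mathcal C(S)$ by the linearization of $\sum_i\ell_i^2=0$.
- A representable convex body is semialgebraic, being a projection of its lifted convex hull.

The first proposition lists the known results that we need.

**Proposition 1** ([2, 4, 18]). *The intersection of an ellipsoid with a halfspace is representable, and so is every polytope of dimension at most three. The orthant $\mathbb R^4_+$ is not representable.*

The last statement holds because $\mathcal N(\mathbb R_+^4)$ is the copositive cone of order five.

For a finite-dimensional space $U$ of real functions on a set, let $\Sigma(U)$ be the set of sums of squares of elements of $U$. Each member is a sum of $\dim U$ squares. Pointwise bounded subsets of $U$ are bounded, so $\Sigma(U)$ is closed under pointwise limits.

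**Lemma 2** ([11, 17]). *A set $S$ is representable if and only if there is a finite-dimensional space $U$ of functions on $S$ with $\mathcal N(S)\subseteq\Sigma(U)$. If $S$ is also semialgebraic, the functions in $U$ can be taken semialgebraic and bounded on bounded sets.*

*Proof.* Suppose $U$ exists, and let $\mathbf u$ list a basis. Then $f\in\mathcal N(S)$ if and only if $f=\mathbf u^TY\mathbf u$ on $S$ for some $Y\succeq0$. This identity defines a linear subspace of pairs $(f,Y)$.

Conversely, write $\mathcal N(S)=\{f_Y\mid Y\succeq0,\ Y\in\mathcal A\}$, with $\mathcal A$ an affine space and $f_Y$ affine in $Y$. After passing to a face of the semidefinite cone, $\mathcal A$ contains a positive definite matrix. By SDP duality, each $\mathbf x\in S$ admits $B(\mathbf x)\succeq0$ and $\beta(\mathbf x)\ge0$ with $f_Y(\mathbf x)=B(\mathbf x)\bullet Y+\beta(\mathbf x)$ for all $Y\in\mathcal A$. The choice can be made semialgebraic if $S$ is. Since $B\bullet Y=\|Y^{1/2}B^{1/2}\|_F^2$, we may let $U$ be spanned by $\beta^{1/2}$ and the entries of $B^{1/2}$. Finally, replace $U$ by its subspace of functions bounded on bounded sets, which contains every summand. □

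We call $U$ a *certificate space* for $S$. The next lemma is a version of the lower semicontinuity of positive semidefinite rank [9]. Convergence of sets is in the sense of Painlevé and Kuratowski.

**Lemma 3.** *Let $S$ be convex and representable, and let $S_\nu$ be images of $S$ under invertible affine maps. If $S_\nu$ converges to a nonempty set $M$, then $M$ is representable.*

*Proof.* The sets $S_\nu$ have certificate spaces $U_\nu$ of a common dimension $k$. For each $\mathbf x\in M$, fix $\mathbf x_\nu\in S_\nu$ with $\mathbf x_\nu\to\mathbf x$. Fix a nonprincipal ultrafilter $\omega$. Let $U$ consist of all functions $\mathbf x\mapsto\lim_\omega u_\nu(\mathbf x_\nu)$, where $u_\nu\in U_\nu$ and the sequence $u_\nu(\mathbf x_\nu)$ is bounded for each $\mathbf x$. Any $k+1$ such functions, evaluated at any $k+1$ points, give a singular matrix. Hence $\dim U\le k$.

Let $f\in\mathcal N(M)$ and $f_\epsilon=f+\epsilon(1+\|\mathbf x\|^2)$ with $\epsilon>0$. We claim that $f_\epsilon\in\mathcal N(S_\nu)$ for large $\nu$. Otherwise, along a subsequence, there are $\mathbf y_\nu\in S_\nu$ with $f_\epsilon(\mathbf y_\nu)<0$. They have no cluster point, since it would lie in $M$. So they diverge, and by convexity any limit of $\mathbf y_\nu/\|\mathbf y_\nu\|$ is a recession direction of $M$. The quadratic part of $f_\epsilon$ is positive in such a direction, a contradiction.

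Write $f_\epsilon$ as a sum of $k$ squares from $U_\nu$ and take limits. This gives $f_\epsilon\in\Sigma(U)$. Letting $\epsilon\to0$ gives $f\in\Sigma(U)$, and Lemma 2 applies. □

The last two lemmas describe certificates near the boundary of a surface.

**Lemma 4.** *Let $U$ be a finite-dimensional space of bounded semialgebraic functions on $(0,\eta)^2$. There are positive integers $d,N$ with the following properties.*

*(a) For all but finitely many $x_0\in(0,\eta)$, every $u\in U$ is given near $(x_0,0)$ by a convergent power series in $x-x_0$ and $y^{1/d}$.*

*(b) For every $u\in U$, the function $u(x,x^Nv)$ is given for small $x,v>0$ by a convergent power series in $x^{1/d}$ and $v^{1/d}$.*

*Proof.* It suffices to treat one function $u$. There is a nonzero polynomial $a(x,y)$ such that $au$ is a root of a monic polynomial over $\mathbb R[x,y]$ with nonzero discriminant. Let $D\ne0$ be a polynomial, divisible by $a$ and by this discriminant, off whose zero set $u$ is continuous.

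For all but finitely many $x_0$, $D$ is a power of $y$ times a unit near $(x_0,0)$. For large $N$, $D(x,x^Nv)$ is a monomial times a unit near the origin. In either case the Abhyankar–Jung theorem [15] says that the roots are convergent power series once $d$-th roots of the variables in the monomial are adjoined, with $d$ depending only on the degree. By continuity, $au$ equals one of these roots. Division by $a$ creates no negative exponents, because $u$ is bounded. □

**Lemma 5.** *Let $U$ be a finite-dimensional space of convergent power series in $(s,t)$, let $p,q>0$, and let $\Omega\subseteq\mathbb R^2$ be nonempty and open. There is a finite-dimensional space $W$ of polynomials with the following property. If $f_\delta\in\Sigma(U)$ and $f_\delta(\delta^ps,\delta^qt)\to f(s,t)$ pointwise on $\Omega$ as $\delta\downarrow0$, then $f\in\Sigma(W)$ on $\Omega$.*

*Proof.* Give $s,t$ the weights $p,q$. By Gaussian elimination, $U$ has a basis $b_1,\dots,b_k$ whose lowest-weight parts $b_j^0$, of weights $e_j$, are linearly independent. Let $W$ be their span. The functions $b_j^\delta=\delta^{-e_j}b_j(\delta^ps,\delta^qt)$ converge pointwise to $b_j^0$. Express the rescaled summands of $f_\delta$ in the basis $b_j^\delta$. Evaluation at $k$ points of $\Omega$ where the $b_j^0$ are independent shows that the coefficients are bounded. Pass to a convergent subsequence. □

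**Remark.** Rescaling at a point to turn semialgebraic certificates into polynomial ones is an idea of Scheiderer [17]. Certificates with fractional exponents are central to [4].

## 3 Necessary conditions for semidefinite reformulations

We first study the crossing of two constraints, and then apply the result to the rim of a flat face.

### 3.1 Two crossing constraints

**Assumption 1.** *$\mathcal F\subseteq\mathbb R^n$ is a convex body and $n\ge3$. Near a point $\bar{\mathbf x}$, it coincides with $\{g_1\ge0,\ g_2\ge0\}$, where $g_1,g_2$ are real analytic, vanish at $\bar{\mathbf x}$, and have linearly independent gradients there.*

Let $\Gamma$ be the part of $\{g_1=g_2=0\}$ in a small open ball around $\bar{\mathbf x}$. It is a connected analytic manifold, and it consists of the nonsmooth boundary points of $\mathcal F$ in that ball. If $\mathcal F$ is representable, then $\Gamma$ and the two local sides $\mathcal F\cap\{g_i=0\}$ are therefore semialgebraic.

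Until Theorem 9, let $n=3$, let $\mathcal F$ be representable with a semialgebraic certificate space $U$, and suppose that $\Gamma$ lies on no conic. We derive a contradiction. There are two cases: the *twisted* case, in which $\Gamma$ lies in no plane, and the *planar* case.

**Lemma 6.** *There are affine coordinates $(x,y,z)$ centered at a point of $\Gamma$, and analytic functions $v=z-\varphi(x,y)$ and $w=y-\psi(x)$, with the following properties. Here $x$ and $y$ have weights $1$ and $2$.*

*(i) $\varphi=x^2+{}$terms of weight at least $3$. In the twisted case $\psi=x^3+O(x^4)$, and in the planar case $\psi=0$.*

*(ii) Near the origin, points of $\mathcal F$ satisfy $v\ge0$ and $w\ge-Bv$ for a constant $B\ge 0$, and $\mathcal F$ contains the side $\{v=0,\ w\ge0\}$. On this side, for $w>0$, the elements of $U$ are convergent power series in $x$ and $w^{1/d}$.*

*(iii) There is a quadratic polynomial $Q=ev+R(x,y)$, with $e$ analytic and $e(\mathbf 0)=1$, such that*

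$$R=R_5+\text{terms of weight at least }6,\qquad R_5=c_0x^5+c_1x^3y+c_2xy^2 .$$

*In the planar case, $c_0\ne0$.*

*(iv) For every large $\kappa$, the function $L=y+\kappa z$ satisfies $x^2+|y|+|z|\le CL$ on $\mathcal F$ for some $C$. For some $K>0$, the quadratic $h=Q+KL^2$ satisfies $h\ge L^2$ on $\mathcal F$, and $h\ge v/2$ on $\mathcal F$ near the origin.*

*Proof.* Each side is locally a graph over a planar region $y\ge\psi(x)$, so $(x,y-\psi(x))$ are analytic and semialgebraic coordinates on it. Lemma 4(a) applies in these coordinates. Its conclusion is unaffected by analytic coordinate changes that preserve the side.

Choose the origin on $\Gamma$ so that this conclusion holds for both sides and the curvature of $\Gamma$ is nonzero. In the twisted case, also require nonzero torsion. In the planar case, the six monomials of degree at most two are linearly independent on $\Gamma$, and we require their Wronskian to be nonzero. Then no conic has contact of order six with $\Gamma$ at the origin.

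Choose coordinates in which $\Gamma$ is $z=x^2+O(x^3)$, $y=\psi(x)$, with $\psi$ as in (i). The gradients of $g_1,g_2$ at the origin span the $(y,z)$-plane, so we may assume $\partial_zg_1(\mathbf 0)\ne0$. Write $\{g_1=0\}$ as $z=\varphi(x,y)$. Subtracting a multiple of $y$ from $z$ gives (i).

Midpoints of short symmetric chords of $\Gamma$ lie in $\mathcal F$ and have $v>0$. Hence $g_1$ is a positive unit times $v$. Since $(x,w,v)$ are local coordinates, $g_2=e_1w+e_2v$ with $e_1(\mathbf 0)\ne0$. Replacing $(x,y)$ by $(-x,-y)$ if necessary makes $e_1(\mathbf 0)>0$. This proves (ii).

On $z=\varphi$, the monomials $xz,xy,z^2,yz,y^2$ have lowest-weight terms $x^3,xy,x^4,x^2y,y^2$. These are all the monomials of weights $3$ and $4$. Adding a suitable combination of the former to $z-x^2$ gives a quadratic $Q$ for which $R=Q(x,y,\varphi)$ has only terms of weight at least $5$. In the planar case, the Wronskian condition gives $c_0\neq0$. This proves (iii).

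If $\kappa\ge2B+1$, then $w+\kappa v\ge|w|+v$ on $\mathcal F$ near the origin. There we have

$$L=w+\kappa v+\kappa x^2+o(x^2+|w|)\ge\tfrac12(x^2+|w|+v).$$

By convexity, $L>0$ on $\mathcal F\setminus\{\mathbf 0\}$. Near the origin, $Q\ge v/2-O(L^{5/2})$ on $\mathcal F$. Now (iv) follows by compactness. □

**Lemma 7.** *The twisted case is impossible.*

*Proof.* Let $f_0=(y+3z+2x)^2-xy+z^2$ and $r=x(x+1)(x+2)$. Then

$$f(x,w):=f_0(x,w+x^3,x^2)=(w+r)^2-xw. \tag{2}$$

This is nonnegative for $w\ge0$. That is clear if $x\le0$, and for $x\ge0$ it follows from $(w+r)^2\ge4wr\ge xw$.

Put $f_\epsilon=f_0+\epsilon(1+x^2+y^2+z^2)$ and $\boldsymbol\xi=(\bar x,\bar y,\bar z)=(x/\delta,\,y/\delta^3,\,z/\delta^2)$. We claim that for fixed $\epsilon>0$ and small $\delta>0$,

$$f_\epsilon(\boldsymbol\xi)+\delta^{-7/2}h\in\mathcal N(\mathcal F). \tag{3}$$

Suppose this function is negative at points of $\mathcal F$ along a sequence $\delta\to0$. If $\|\boldsymbol\xi\|\to\infty$, then $\bar x^2\le C(\delta\bar y+\kappa\bar z)$ gives $\bar x=o(\|\boldsymbol\xi\|)$. Since $f_0\ge-|xy|$, eventually $f_\epsilon(\boldsymbol\xi)>0$, a contradiction. If instead $\boldsymbol\xi$ converges along a subsequence, then $h=O(\delta^{7/2})$, so $v=O(\delta^{7/2})$. By Lemma 6(i) and (ii), the limit satisfies $\bar z=\bar x^2$ and $\bar y\ge\bar x^3$. There $f_\epsilon>0$, again a contradiction.

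Restrict (3) to the side $v=0$, with $x=\delta\bar x$ and $w=\delta^3\bar w$. There $h=O(\delta^4)$, so the restriction converges to $f_\epsilon(\bar x,\bar w+\bar x^3,\bar x^2)$. Apply Lemma 5 and let $\epsilon\to0$. We obtain a finite expansion

$$f(x,w)=\Big\|\sum_{\alpha\ge0}w^\alpha\mathbf u_\alpha(x)\Big\|^2,$$

where the $\alpha$ are rational and the $\mathbf u_\alpha$ are vectors of polynomials. With weights $1$ and $3$ for $x$ and $w$, terms of highest weight cannot cancel in a sum of squares. Hence $\deg\mathbf u_\alpha\le3-3\alpha$.

At each of the three roots of $r$ we have $f=O(w)$, so $\mathbf u_\alpha$ vanishes there for $\alpha<1/2$. Thus $\mathbf u_\alpha=\mathbf 0$ for $0<\alpha<1/2$, and $\mathbf u_0=r\mathbf a$ for a constant vector $\mathbf a$. Since $f(0,w)=w^2$, we have $\mathbf u_{1/2}=x\mathbf b$ for a constant vector $\mathbf b$. Also, $\mathbf u_1$ is constant. The coefficient of $w$ in (2) now gives

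$$2r-x=2r\,\mathbf a^T\mathbf u_1+x^2\|\mathbf b\|^2.$$

The cubic terms force $\mathbf a^T\mathbf u_1=1$. What remains is $-x=x^2\|\mathbf b\|^2$, which is false. □

The planar case is where conics are singled out. A curve that is not a conic crosses its osculating conic with contact of order five. On a short chord, this produces a zero of order five that no fixed certificate space can reproduce.

**Lemma 8.** *The planar case is impossible.*

*Proof.* Choose $\kappa$ in Lemma 6(iv) so that $c:=c_0-c_1\kappa+c_2\kappa^2\ne0$. Let $I=[-\kappa^{-1/2},\kappa^{-1/2}]$. Let $q$ be any quintic with leading coefficient $c$ that is positive on $I$. There is a quadratic polynomial $P$ with

$$q(x)=R_5(x,1-\kappa x^2)+P(x,x^2).$$

Put $(\bar x,\bar y,\bar z)=(x/\delta,\,y/\delta^2,\,z/\delta^2)$, and define

$$f_\delta=4K(L-\delta^2)^2+Q+\delta^5P(\bar x,\bar z).$$

We first show that $f_\delta\in\mathcal N(\mathcal F)$ for small $\delta$. Where $L\ge2\delta^2$, the last term is $O(\delta L^2)$, so $f_\delta\ge h-O(\delta L^2)\ge0$. Where $L\le2\delta^2$, the rescaled coordinates are bounded, and

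$$\delta^{-5}f_\delta=4K\delta^{-1}(\bar y+\kappa\bar z-1)^2+\delta^{-5}ev+R_5(\bar x,\bar y)+P(\bar x,\bar z)+O(\delta). \tag{4}$$

Suppose (4) is negative at such points along a sequence $\delta\to0$. Then $v=O(\delta^5)$ and $\bar y+\kappa\bar z\to1$. Any cluster point has $\bar z=\bar x^2$ and $\bar y=1-\kappa\bar x^2\ge0$. There $R_5+P=q>0$, a contradiction.

The $f_\delta$ are uniformly bounded on $\mathcal F$. Hence they are sums of $\dim U$ squares of functions from a fixed bounded subset of $U$. Let $u_\delta$ be one such summand.

For $\bar x$ in the interior of $I$ and small $\delta$, consider the point of the side $v=0$ with $x=\delta\bar x$ and $L=\delta^2$. It has

$$\bar y=1-\kappa\bar x^2+O(\delta), \tag{5}$$

and $\delta^{-5}f_\delta\to q(\bar x)$ there. By Lemma 6(ii), at this point

$$\delta^{-5/2}u_\delta=\sum_{j+2\alpha\le5/2}a_{j\alpha}(\delta)\,\bar x^j\bar y^\alpha+o(1),\qquad a_{j\alpha}(\delta)=O(\delta^{j+2\alpha-5/2}).$$

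The coefficients with $j=2$ are $O(\delta^{-1/2})$. By (5), replacing $\bar x^2$ by $(1-\bar y)/\kappa$ in those terms changes the sum by $o(1)$. We may therefore take the sum in the space

$$W=\operatorname{span}\{x^jy^\alpha\mid j\in\{0,1\},\ \alpha\in\tfrac1d\mathbb Z_{\ge0},\ j+2\alpha\le5/2\}.$$

These monomials are linearly independent on the arc $y=1-\kappa x^2>0$, as one sees by separating even and odd parts in $x$. Choose $\dim W$ points of the arc at which they are independent. Evaluation at the corresponding points (5) shows that the coefficients stay bounded. Passing to a subsequence, we get $q\in\Sigma(W)$ on the arc.

Since $\Sigma(W)$ is closed, it contains $c(x-x_0)^5$, where $x_0$ is the endpoint of $I$ for which this polynomial is nonnegative on $I$. Near that endpoint, $x=x_0\sqrt{1-y}$, and the polynomial has order exactly $5$ in $y$. So every summand has order at least $5/2$, and one has order exactly $5/2$.

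In the expansion of an element of $W$, the terms with exponents in $\frac12+\mathbb Z$ add up to

$$y^{1/2}\big(a+b\sqrt{1-y}\big)=(a+b)y^{1/2}-\tfrac b2y^{3/2}-\tfrac b8y^{5/2}-\cdots .$$

If the first two coefficients vanish, so does the third. Thus order exactly $5/2$ cannot occur. □

**Theorem 9.** *Under Assumption 1, suppose that $\mathcal C(\mathcal F)$ is semidefinite representable. Then $\Gamma$ is contained in a hyperplane, and in a quadric of that hyperplane.*

*Proof.* For $n=3$, this follows from Lemmas 7 and 8. For $n>3$, let $Z$ be the complex Zariski closure of $\Gamma$. It is irreducible of dimension $n-2$, because $\Gamma$ is connected, analytic and semialgebraic.

The real three-dimensional affine subspaces $E$ that meet $\Gamma$ transversally at some point form a nonempty open set. By Bertini's theorem, we can choose one for which $Z\cap E_{\mathbb C}$ is an irreducible curve of degree $\deg Z$. The body $\mathcal F\cap E$ is representable and satisfies Assumption 1 in $E$. Hence an arc of this curve lies on a conic, and $\deg Z\le2$. An irreducible variety of codimension two and degree at most two is an affine subspace or a quadric in a hyperplane. Its equations can be taken real because $\Gamma$ is real. □

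### 3.2 A flat face

We now drop all smoothness assumptions. Call a convex body $G\subseteq\mathbb R^k$ a *base* if the half-cylinder $G\times\mathbb R_+$ is representable. The projective map $(\mathbf x,y)\mapsto(\mathbf x,y)/(1+y)$ shows that this holds exactly when the pyramid over $G$ is representable. Consequently, bases are semialgebraic, and affine sections of bases are bases in their own affine hulls.

**Lemma 10.** *Every proper face of positive dimension of a representable convex body is a base. No three-dimensional polytope is a base.*

*Proof.* Let $G$ be such a face. Intersect the body with the affine hull of $G$ and one further point of the body. This gives a representable body having $G$ as a facet. Choose coordinates in which this body lies in $y\ge0$ and $G$ lies in $y=0$. Its images under $(\mathbf x,y)\mapsto(\mathbf x,\nu y)$ converge to $G\times\mathbb R_+$, and Lemma 3 applies.

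For the second statement, it suffices to show that no four-dimensional polytope $P$ is representable. Choose a flag of faces $P_0\subset\dots\subset P_4=P$. Choose coordinates in which $P_j$ spans the first $j$ coordinate axes and $x_j\ge0$ on $P_j$. In each facet inequality active at $P_0=\{\mathbf 0\}$, the first nonzero coefficient is positive. Each index $j$ occurs as the first one, since some facet contains $P_{j-1}$ but not $P_j$. So the images of $P$ under $x_j\mapsto\nu^jx_j$ converge to $\mathbb R_+^4$. Apply Lemma 3 and Proposition 1. □

For a nondegenerate conic, we take its equation $Q$ to be positive on the convex side. An arc starting on the conic *runs inside* it if $Q>0$ on the arc near its starting point, that point excepted.

**Lemma 11.** *The boundary of a two-dimensional base $G$ consists of finitely many segments and arcs of nondegenerate conics. If a conic arc $A$ and an arc $A'$ of a different curve are consecutive, then $A'$ does not run inside the conic of $A$ at their common endpoint.*

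*Proof.* Since $G$ is semialgebraic, its boundary consists of finitely many points and analytic arcs. Along each arc, the pyramid over $G$ satisfies Assumption 1. Theorem 9 gives the first statement.

Suppose $A'$ runs inside the conic of $A$. Choose coordinates $(x,z)$ in which the common endpoint is the origin, the conic is $Q=z-x^2-cz^2=0$, and $A$ starts into $x>0$. Then $G\subseteq\{z\ge0\}$.

By Bézout's theorem, $Q$ vanishes on $A'$ to order at most four. If $A'$ is tangent to $z=0$, then $z^2$ vanishes on it to order at least four. Otherwise $Q$ and $z$ both vanish to order one. In either case, $Q\ge az^2$ on $A'$ near the origin for some $a>0$. Low horizontal chords of $G$ join $A'$ on the left to $A$ on the right, and $Q$ is concave and even in $x$. Hence, for some $\eta>0$, the following hold on $G\cap\{z\le\eta\}$:

$$Q\ge0,\qquad\text{and}\qquad Q\ge az^2\ \text{ if }x\le0\text{ or }x^2\le z/2. \tag{6}$$

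Choose $C\ge1$ with $Q/a-z^2\ge-Cz^2$ on $G\cap\{z\ge\eta\}$, and let $\sigma=1/(4C)$.

Let $U$ be a semialgebraic certificate space for $G\times\mathbb R_+$, with $y$ the coordinate on $\mathbb R_+$. Apply Lemma 4(b) to its restriction to $A\times\mathbb R_+$, in the coordinates $(x,y)$. Put $(\bar x,\bar y,\bar z)=(x/\delta,\,y/\delta^{N+1},\,z/\delta^2)$, and consider

$$(\bar x+\bar y-1+\epsilon\bar z)^2+\sigma\epsilon^2\Big(4-\bar z^2+\frac{Q}{a\delta^4}\Big). \tag{7}$$

For fixed $\epsilon>0$ and small $\delta$, this quadratic is nonnegative on $G\times\mathbb R_+$:

- If $z\ge\eta$, the square is at least $\epsilon^2\bar z^2/4$, and the last parenthesis is at least $-C\bar z^2$.
- If $z\le\eta$ and $\bar x\ge1$, the square is at least $\epsilon^2\bar z^2$, and $Q\ge0$.
- If $z\le\eta$ and $\bar x\le1$, the last parenthesis is nonnegative. This is clear for $\bar z\le2$, and follows from (6) for $\bar z\ge2$.

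Restrict (7) to $A\times\mathbb R_+$ and let $\delta\to0$. Dropping the bars and writing $\ell=x+y-1$, the limit is

$$f_\epsilon=(\ell+\epsilon x^2)^2+\sigma\epsilon^2(4-x^4).$$

By Lemma 5, $f_\epsilon=\|\mathbf u_\epsilon\|^2$ for $x,y>0$. The entries of $\mathbf u_\epsilon$ are combinations of monomials with exponents in $\frac1d\mathbb Z^2$. Neither $d$ nor the number of entries depends on $\epsilon$. The exponents in a sum of squares lie in half of its Newton polygon [16], so here they lie in the triangle with vertices $(0,0)$, $(2,0)$, $(0,1)$.

Write $\mathbf u_\epsilon=\ell\,\mathbf a_\epsilon+\epsilon\mathbf b_\epsilon$, where the constant vector $\mathbf a_\epsilon$ is the coefficient of $y$. The entries of $\mathbf b_\epsilon$ are polynomials in $X=x^{1/d}$ and $Y=y^{1/d}$, of bounded degree and of degree less than $d$ in $Y$. Such a polynomial cannot vanish on the segment $\{\ell=0,\ x,y>0\}$ unless it is zero, because $X^d+Y^d-1$ is irreducible. (The same device is used for the Horn form in [4, Example 3.4].) On that segment, $\|\mathbf b_\epsilon\|^2=x^4+\sigma(4-x^4)$. Hence the coefficients of $\mathbf b_\epsilon$ are bounded independently of $\epsilon$.

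Let $\mathbf c_\epsilon$ be the coefficient of $x^2$ in $\mathbf b_\epsilon$. The coefficients of $y^2$ and $x^4$ in $f_\epsilon$ give

$$\|\mathbf a_\epsilon\|=1,\qquad\|\mathbf c_\epsilon\|^2=1-\sigma.$$

Expanding $f_\epsilon=\|\mathbf u_\epsilon\|^2$ then gives $\ell\,(\mathbf a_\epsilon^T\mathbf b_\epsilon-x^2)=O(\epsilon)$, coefficient by coefficient. Multiplication by $\ell$ is injective, so $\mathbf a_\epsilon^T\mathbf c_\epsilon\to1$ as $\epsilon\to0$. This contradicts the Cauchy–Schwarz inequality. □

**Remark.** A planar base need not be an ellipse or a polygon. The convex hull of a disk and an outside point is the union of the disk and a triangle, and it is a base by the disjunction lemma of [13]. The next lemma shows that such mixed shapes disappear in dimension three.

We will use the fact that a quadric containing a compact hypersurface without boundary is the boundary of an ellipsoid. Indeed, the hypersurface encloses a bounded region, where the quadratic has, up to sign, a negative local minimum. So the quadratic is convex, and its negative set is bounded.

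**Lemma 12.** *Let $G\subseteq\mathbb R^3$ be a semialgebraic convex body. If every plane section through its interior is a base, then $G$ is an ellipsoid or a polytope.*

*Proof.* Triangulate $\partial G$ so that the open cells are semialgebraic analytic manifolds. By Lemma 11 and Bertini's theorem, each two-dimensional cell lies in a plane or an irreducible quadric. If all lie in planes, $G$ is a polytope. Otherwise fix an irreducible quadric $Z$ that occurs, and let $\Phi$ be the union of the closed two-dimensional cells in $Z$. If $\Phi=\partial G$, then $G$ is an ellipsoid. Suppose that $\Phi\ne\partial G$.

We claim that some edge $\Gamma$ separating $\Phi$ from its complement is not straight. Since $Z$ contains a piece of a convex surface, it either contains no real line or is a cone or cylinder over a conic. In the first case the claim is clear.

In the second case, take a ruling through an open two-dimensional cell of $\Phi$ that contains no edge, and no vertex other than possibly the apex. The ruling leaves $\Phi$ in both directions, at least once at a smooth point of $Z$. By invariance of domain, this point is not interior to $\Phi$ in $\partial G$. So it lies on a separating edge. That edge is not straight, because the ruling is the only line in $Z$ through the point.

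Let $Z'\ne Z$ be the plane or irreducible quadric on the other side of $\Gamma$. Let $m$ be the intersection multiplicity of $Z$ and $Z'$ along $\Gamma$. The Zariski closure of $\Gamma$ has degree at least two, so Bézout's theorem gives $m\le\deg Z'\le2$.

Take a general plane through a general point of $\Gamma$. The boundary of the resulting section of $G$ has a nondegenerate conic arc from $Z$, followed by an arc from $Z'$. The two curves have contact of order $m$. If $m=1$, the arcs form a corner, and the second runs inside the conic of the first. If $m=2$, both are conic arcs, and they are tangent with different curvatures. The more curved one then runs inside the conic of the other. Both cases contradict Lemma 11. □

**Theorem 13.** *A convex body of dimension at least three is a base if and only if it is an ellipsoid. Consequently, let $\mathcal F$ be any convex body for which $\mathcal C(\mathcal F)$ is semidefinite representable. Then:*

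*(a) every proper face of $\mathcal F$ of dimension at least three is an ellipsoid;*

*(b) every normal cone of $\mathcal F$ of dimension at least four is linearly isomorphic to a second-order cone.*

*Proof.* An ellipsoid is a facet of a half-ellipsoid, so it is a base by Proposition 1 and Lemma 10.

Conversely, a three-dimensional base is an ellipsoid by Lemmas 12 and 10. In a base of higher dimension, all three-dimensional sections through an interior point are therefore ellipsoids. A convex body whose plane sections through one interior point are all ellipses is an ellipsoid [8, §16]. This proves the first statement, and (a) follows from Lemma 10.

For (b), place the point at the origin, and let $E$ be the span of its normal cone. The tangent cone of $\mathcal F$ is $E^\perp\oplus T$, where $T$ is the polar of the normal cone within $E$. The cone $T$ is pointed and has interior in $E$. Hence $E$ meets the interior of $\mathcal F$, and the sets $\nu(\mathcal F\cap E)$ converge to $T$. By Lemma 3, $T$ is representable.

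In suitable coordinates, $T=\{(t\mathbf x,t)\mid\mathbf x\in G,\ t\ge0\}$ for a convex body $G$ of dimension at least three. The projective map $(t\mathbf x,t)\mapsto(\mathbf x,1/t)$ shows that $G$ is a base, hence an ellipsoid. So $T$ and its polar are linearly isomorphic to second-order cones. □

Three-dimensional polytopes show that neither dimension bound in (a) and (b) can be lowered.

## 4 Cuts and partitions

We can now answer the first question of the introduction.

**Theorem 14.** *Let $\mathcal F\subseteq\mathbb R^n$ be a convex body with $n\ge3$. The following are equivalent.*

*(a) $\mathcal C(\mathcal F\cap\mathcal H)$ is semidefinite representable for every closed halfspace $\mathcal H$ meeting the interior of $\mathcal F$.*

*(b) $\mathcal F$ is an ellipsoid, or $n=3$ and $\mathcal F$ is a polytope.*

*For $n\ge4$, statement (b) already follows if every hyperplane through one fixed interior point cuts off at least one representable piece.*

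*Proof.* Proposition 1 shows that (b) implies (a).

If a hyperplane through the interior cuts off a representable piece, then the cross-section is a facet of that piece. By Lemma 10, it is a base. For $n\ge4$, it is an ellipsoid by Theorem 13. If this holds for all hyperplanes through one interior point, then $\mathcal F$ is an ellipsoid by [8, §16]. For $n=3$, statement (a) makes $\mathcal F$ itself representable, hence semialgebraic, and Lemma 12 applies. □

For bodies with analytic boundary, Theorem 9 answers the second question. It also shows that failure under cuts is typical.

**Corollary 15.** *Let $n\ge3$, and let $\mathcal F_1,\mathcal F_2\subseteq\mathbb R^n$ be convex bodies whose boundaries are real analytic hypersurfaces.*

*(a) Suppose the boundaries meet transversally and $\mathcal F_1\cap\mathcal F_2$ is representable. Then each connected component of $\partial\mathcal F_1\cap\partial\mathcal F_2$ is the relative boundary of an $(n-1)$-dimensional ellipsoid.*

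*(b) Suppose $\mathcal F_1$ is not an ellipsoid. Then for almost every hyperplane meeting its interior, neither of the two pieces is representable.*

*Proof.* (a) By Theorem 9 and analytic continuation, each component lies in a quadric of a hyperplane. It is a compact hypersurface without boundary in that hyperplane, so it bounds an ellipsoid.

(b) If any piece is representable, then an open part of $\partial\mathcal F_1$ is semialgebraic. By analyticity, $\partial\mathcal F_1$ lies in an irreducible algebraic hypersurface $Z$. Its degree is at least three, since $\mathcal F_1$ is not an ellipsoid. By Theorem 9, the section of $Z$ by a hyperplane that cuts off a representable piece has a component of degree at most two. By Bertini's theorem, a general hyperplane section has none. □

For example, part (b) applies to the unit ball of the $\ell_p$ norm for every even $p\ge4$. For almost every cut through its interior, no fixed level of an objective-independent SDP hierarchy solves (1) for all objectives.

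Next we show that in dimension at least four, the partition method has essentially no freedom beyond the kind of cut used in [13].

**Theorem 16.** *Let $n\ge4$. Suppose a convex body $\mathcal F\subseteq\mathbb R^n$ is the union of representable convex bodies $\mathcal F_1,\dots,\mathcal F_r$ with pairwise disjoint interiors. Then there is a finite family of hyperplanes such that:*

*(a) each $\mathcal F_i$ is the intersection of $\mathcal F$ with halfspaces bounded by members of the family;*

*(b) each member meets $\mathcal F$ in an $(n-1)$-dimensional ellipsoid;*

*(c) no two members meet in the interior of $\mathcal F$.*

*Proof.* Separate $\mathcal F_i$ from each other piece by a hyperplane, and let $P_i\supseteq\mathcal F_i$ be the resulting polyhedron. A point of $\mathcal F$ interior to $P_i$ lies in no other piece, so $\mathcal F_i=\mathcal F\cap P_i$. Discard halfspaces that are not needed for this equality, and collect the remaining hyperplanes over all $i$. This gives (a).

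Each remaining hyperplane $E$ of $P_i$ defines a facet $D=\mathcal F\cap E\cap P_i$ of $\mathcal F_i$. By Theorem 13, $D$ is an ellipsoid. If $D\ne\mathcal F\cap E$, then $D$ is cut from $\mathcal F\cap E$ by finitely many halfspaces, and so has a face of dimension $n-2$. An ellipsoid of dimension $n-1$ has no such face. This proves (b).

Suppose another member $E'$ meets $E$ in the interior of $\mathcal F$. Near such a point, $\mathcal F_i$ is a halfspace bounded by $E$, so $E'$ meets the interior of $\mathcal F_i$. But $\mathcal F\cap E'$ is a facet of some piece, so it meets the interior of no piece. This proves (c). □

Finally, Theorem 13 determines when a product of cones has a semidefinite representable copositive cone.

**Corollary 17.** *Let $\mathcal K=\mathcal K_1\times\mathcal K_2$ have dimension at least five, where both factors are nonzero, closed, pointed, full-dimensional convex cones. The cone of quadratic forms nonnegative on $\mathcal K$ is semidefinite representable if and only if one factor is a ray and the other is linearly isomorphic to a second-order cone.*

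*Proof.* The cone of forms is linearly isomorphic to $\mathcal N(\mathcal F)$, where $\mathcal F$ is a compact cross-section of $\mathcal K$. Assume $\dim\mathcal K_1\ge\dim\mathcal K_2$, so that $\dim\mathcal K_1\ge3$.

If $\dim\mathcal K_2\ge2$, the product of $\mathcal K_1$ with an extreme ray of $\mathcal K_2$ gives a proper face of $\mathcal F$. This face is a pyramid of dimension at least three, so $\mathcal F$ is not representable by Theorem 13(a).

If $\mathcal K_2$ is a ray, then $\mathcal F$ is the pyramid over a cross-section of $\mathcal K_1$ of dimension at least three. The first statement of Theorem 13 finishes the proof. □

## 5 Conclusion

Among convex bodies of dimension at least four, the Sturm–Zhang theorem characterizes ellipsoids. In dimension three, polytopes are the only other examples. The geometry behind the partitions of [13] is also forced. In a representable convex body of dimension at least three, two analytic constraints cross transversally only along a flat quadric. In dimension at least four, a partition into representable convex bodies can only use non-crossing ellipsoidal cuts.

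Our conditions concern flat faces and nonsmooth boundary points. They do not decide which smooth, strictly convex bodies are representable before any cut is made. We have also not determined whether the conditions of Lemma 11 are sufficient for a planar body to be a base.
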